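\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\gb}{\bm{g}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\db}{\bm{d}}
\newcommand{\st}{\bm{s}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\ef}{\varepsilon_f}
\newcommand{\dk}{\delta_k}
\newcommand{\Te}{T_\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the expected complexity of direct search\\ for stochastic optimization in random subspaces}
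\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
StoDARS is a direct-search method, due to Dzahini and Wild, that minimizes a noisy function by polling in random subspaces. It reaches a gradient norm of at most $\epsilon$ in $O(\epsilon^{-2})$ expected iterations. The known arguments for such bounds introduce a stepsize threshold depending on $\epsilon$ and show that, below it, accurate estimates give the stepsize an upward drift. This work gives a short, self-contained proof with no such threshold and no distinction between accurate and inaccurate estimates. The proof counts unsuccessful iterations, over which the squared projected gradient norms have a finite expected sum. It recovers the theorem of Dzahini and Wild with an explicit constant and fewer hypotheses. For subspaces of dimension at least three, the same lemmas give $o(\epsilon^{-2})$ with no stopping time argument. Zeroth-order convergence and Clarke stationarity are obtained along the way, while an example shows that the second-order result stated for StoDARS does not hold.

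\medskip
\noindent{\bf Mathematics Subject Classification} 90C15 $\cdot$ 90C30 $\cdot$ 90C56

\section{Introduction}

When an objective function is the output of a simulation, its derivatives are often out of reach and its values are noisy. Direct-search methods~\cite{KLT} suit this situation because they only compare function values at finitely many trial points. The problem considered here is
\begin{equation}\label{problem}
\min_{\x\in\cX} f(\x),\qquad f(\x)=\E_\theta[f_\theta(\x)],
\end{equation}
where $\cX\subseteq\R^n$ and only the noisy function $f_\theta$ can be evaluated.

Dzahini and Wild~\cite{DW} proposed the StoDARS algorithm for Problem~\eqref{problem}, combining stochastic directional direct search~\cite{Dz} with the random subspace polling of Roberts and Royer~\cite{RR}. Their main quantitative result~\cite[Theorem~5.2]{DW} concerns the first iteration $\Te$ at which the gradient norm is at most $\epsilon\in(0,1)$, in the smooth unconstrained case. With constants recalled in Sections~\ref{secZero} and~\ref{secComplexity}, it reads
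\begin{equation}\label{DWbound}
\E[\Te]\le\frac{\tilde\beta}{2\tilde\beta-1}\cdot\frac{\phi_0\,\tilde\xi^2}{\varrho\,\epsilon^2}+1
\qquad\text{for some }\tilde\xi\ge\hat\xi .
\end{equation}

The proof in~\cite{DW} first establishes the expected decrease of a merit function through four cases. It then shows that, below a stepsize threshold proportional to $\epsilon$, an iteration succeeds whenever the subspace is well aligned and the estimates are accurate. This joint event is required to have probability above $1/2$. The conclusion is drawn from the renewal-reward theorem of Blanchet et al.~\cite{BCMS}, which rests on an auxiliary birth-death process and Wald's identity, and which also underlies recent analyses of direct search~\cite{DRV,DTV}. The simplest alternative we know is due to Dzahini, Shashaani, and Cartis~\cite[Theorem~2.1]{DSC}, who replace the renewal-reward theorem by a direct count of the iterations above and below the threshold. Applied to StoDARS, their theorem shortens the last step and takes the preceding ones as hypotheses. The companion paper~\cite{SCD} reduces a trust-region analysis to the deterministic one after a random index, but that route does not give bounds in expectation.

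The contribution of this work is a proof of~\eqref{DWbound} that dispenses with the $\epsilon$-dependent threshold, the accuracy event, and any lower bound on the probability of success. It uses three facts, none of which involves $\epsilon$: the squared stepsizes have a finite expected sum (Theorem~\ref{thZero}); at unsuccessful iterations the projected gradient is bounded in mean square by a multiple of the stepsize (Lemma~\ref{lemGradient}); and, up to a summable term, at least half of the iterations are unsuccessful (Lemma~\ref{lemCount}). The estimation error is carried as a term in two inequalities and then averaged. The resulting Theorem~\ref{thMain} needs neither the probabilistic accuracy assumption of~\cite{DW} nor its condition coupling the quality of the estimates with that of the subspaces. In subspaces of dimension at least three, the alignment event and the stopping time argument disappear as well (Proposition~\ref{propHaar}).

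The ingredients have precedents. Bounding the gradient at unsuccessful iterations is classical in the deterministic case~\cite[Theorem~3.3]{KLT}. Increases and decreases of the stepsize are compared in~\cite{Vi,GRVZ,CS}, and the way we absorb misaligned iterations over a bounded horizon follows~\cite{CS,DSC}. The merit function is that of~\cite{CMS,Dz,DW}. Rinaldi, Vicente, and Zeffiro~\cite{RVZ} already proved summability of the stepsizes and Clarke stationarity from a single condition on the error in the estimated decrease. For a noisy line-search method, De Santis, Liuzzi, and Lucidi~\cite{DLL} use a summation argument to bound the number of $k$ with $\E\norm{\nabla f(\x_k)}>\epsilon$, a quantity different from $\E[\Te]$. To our knowledge, the new step is to obtain $\E[\Te]$ from a mean-square bound on the unsuccessful iterations.

Section~\ref{secAlgo} recalls the algorithm. Sections~\ref{secZero} and~\ref{secComplexity} contain the whole proof of~\eqref{DWbound}. Section~\ref{secClarke}, which that proof does not use, treats the two other convergence statements of~\cite{DW}.

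\subsubsection*{Notation}
Vectors and matrices are set in boldface, $\norm{\cdot}$ is the Euclidean norm, and $\N=\{0,1,\dots\}$. A random quantity and its realizations share one symbol. The indicator of an event $A$ is $\mathbf{1}_A$, and relations between conditional expectations hold almost surely.

\section{Random subspace direct search and its stochastic process}\label{secAlgo}

This section describes StoDARS and introduces the one quantity through which noise enters the analysis.

\subsection{The algorithm}

Fix $\x_0\in\cX$, $\delta_0>0$, $\ef>0$, $\gamma>2$, $\tau\in(0,1)$, and $\delta_{\max}=\tau^{-j_{\max}}\delta_0$ with $j_{\max}\in\N$. Iteration $k\in\N$ has three steps.
\begin{enumerate}
\item[\textbf{[1]}] \textbf{Directions.} Draw $\Ub_k\in\R^{n\times p}$ with orthonormal columns and unit vectors $\db_{k,1},\dots,\db_{k,m}$ that positively span $\R^p$. The poll directions are the unit vectors $\ub_{k,j}:=\Ub_k\db_{k,j}$.
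\item[\textbf{[2]}] \textbf{Estimates.} Compute an estimate $f_k(\ub)$ of $f(\x_k+\dk\ub)$ for $\ub=\bm0$ and for each poll direction $\ub$.
\item[\textbf{[3]}] \textbf{Update.} If some poll direction $\ub$ satisfies $\x_k+\dk\ub\in\cX$ and $f_k(\ub)-f_k(\bm0)\le-\gamma\ef\dk^2$, accept one such direction and set $\x_{k+1}=\x_k+\dk\ub$, $\delta_{k+1}=\min\{\tau^{-1}\dk,\delta_{\max}\}$ (\emph{successful} iteration). Otherwise set $\x_{k+1}=\x_k$, $\delta_{k+1}=\tau\dk$ (\emph{unsuccessful} iteration).
\end{enumerate}
In~\cite[Algorithm~2]{DW}, $\Ub_k$ consists of the first $p$ columns of a Haar-distributed orthogonal matrix, $m\le2p$, and $\tau^2<(\gamma-2)/(\gamma+2)$. Our proof of~\eqref{DWbound} does not need these restrictions.

\subsection{The stochastic process}

Let $\F_{k-1}$ be the $\sigma$-algebra generated by iterations $0,\dots,k-1$, so that $\x_k$ and $\dk$ are $\F_{k-1}$-measurable. Let $\cG_k$ be generated by $\F_{k-1}$ and the draws in Step~[1] of iteration $k$. Write $I_k$ for the indicator that iteration $k$ is unsuccessful. The vector $\st_k:=(\x_{k+1}-\x_k)/\dk$ is the accepted direction, or $\bm0$ if there is none. The scaled error in the estimated decrease along $\ub$ is
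\begin{equation}\label{errorDef}
e_k(\ub):=\frac{\bigl|f_k(\ub)-f_k(\bm0)-\bigl(f(\x_k+\dk\ub)-f(\x_k)\bigr)\bigr|}{\ef\dk^2}.
\end{equation}

\section{Zeroth-order convergence}\label{secZero}

The aim of this section is to bound the expected sum of the squared stepsizes. No smoothness of $f$ and no property of the distribution of the directions is needed.

\begin{assumption}\label{assNoise}
We have $f\ge f_{\min}>-\infty$ on $\cX$. There are $\nu\in(0,1)$ and $\beta_f\in(1/2,1)$ with
\begin{equation}\label{parameters}
\frac{\nu}{1-\nu}\ge\frac{2(\tau^{-2}-1)}{\gamma-2},\qquad
\frac{\beta_f}{1-\beta_f}\ge\frac{4\nu}{(1-\nu)(1-\tau^2)},
\end{equation}
such that for every $k$,
\begin{equation}\label{variance}
\E[e_k(\ub)^2\mid\cG_k]\le4(1-\beta_f)\qquad\text{for }\ub=\ub_{k,1},\dots,\ub_{k,m}\text{ and for }\ub=\st_k.
\end{equation}
\end{assumption}

This follows from~\cite[Assumptions~4.1 and~4.2]{DW}. The conditions~\eqref{parameters} are identical to those in~\cite{DW}. Assumption~4.1(ii) there bounds the conditional mean squared errors of $f_k(\bm0)$ and $f_k(\ub)$ by $\ef^2(1-\beta_f)\dk^4$, and it covers both the poll directions and the accepted direction (see its uses in~\cite[Appendices~B and~D]{DW}). Hence~\eqref{variance} follows from $(a+b)^2\le2a^2+2b^2$. The probabilistic accuracy condition~\cite[Assumption~4.1(i)]{DW} will not be used.

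As in~\cite{DW}, define
\[
\phi_k:=\frac{\nu}{\ef}\bigl(f(\x_k)-f_{\min}\bigr)+(1-\nu)\dk^2\ge0,\qquad
\varrho:=\tfrac12\beta_f(1-\nu)(1-\tau^2).
\]
The next result is~\cite[Theorem~4.1]{DW} with $\frac74\varrho$ in place of $\varrho$.

\begin{theorem}\label{thZero}
Under Assumption~\ref{assNoise}, $\E[\phi_{k+1}-\phi_k\mid\cG_k]\le-\frac74\varrho\,\dk^2$ for all $k$. Consequently,
\begin{equation}\label{sumBound}
S:=\E\Bigl[\sum_{k=0}^\infty\dk^2\Bigr]\le\frac{4\phi_0}{7\varrho},
\end{equation}
and $\dk\to0$ almost surely.
\end{theorem}

\begin{proof}
Put $c:=(1-\nu)(1-\tau^2)$ and $e:=e_k(\st_k)$. We claim that at every iteration
\begin{equation}\label{oneStep}
\phi_{k+1}-\phi_k\le\bigl(\nu e^2/8-c\bigr)\dk^2 .
\end{equation}
At an unsuccessful iteration the left-hand side equals $-c\dk^2$. At a successful one, $f(\x_{k+1})-f(\x_k)\le(e-\gamma)\ef\dk^2$ by~\eqref{errorDef}, so the first inequality in~\eqref{parameters} gives
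\[
\frac{\phi_{k+1}-\phi_k}{\dk^2}\le\nu(e-\gamma)+(1-\nu)(\tau^{-2}-1)\le\nu(e-2)-(1-\nu)(\tau^{-2}-1).
\]
This implies~\eqref{oneStep}, because $e-2\le e^2/8$ and $\tau^{-2}-1\ge1-\tau^2$.

By~\eqref{variance} and the second inequality in~\eqref{parameters}, $\E[\nu e^2\mid\cG_k]\le4\nu(1-\beta_f)\le c$. Since $\dk\le\delta_{\max}$, it follows from~\eqref{oneStep} that each $\phi_k$ is integrable and that $\E[\phi_{k+1}-\phi_k\mid\cG_k]\le-\frac78c\,\dk^2\le-\frac74\varrho\,\dk^2$. Taking expectations, summing over $k$, and using $\phi_k\ge0$ yields~\eqref{sumBound}.
\end{proof}

\section{Expected complexity in the unconstrained case}\label{secComplexity}

This section proves two lemmas on unsuccessful iterations and deduces~\eqref{DWbound} from them. Throughout, $\cX=\R^n$,
\[
\gb_k:=\nabla f(\x_k),\qquad \Te:=\inf\{k\in\N:\norm{\gb_k}\le\epsilon\}.
\]

\begin{assumption}[{\cite[Assumptions~3.1, 5.2, and~5.3]{DW}}]\label{assSmooth}
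There are positive constants $L_g$, $\kappa_{\min}$, $\alpha_Q$, and $\beta_Q<1/2$ such that the following hold for all $k$.
\begin{itemize}
\item[(i)] $\nabla f$ is $L_g$-Lipschitz on an open set containing the segments $[\x_k,\x_k+\dk\ub_{k,j}]$.
\item[(ii)] $\max_j\bm w^\top\db_{k,j}\ge\kappa_{\min}\norm{\bm w}$ for all $\bm w\in\R^p$.
\item[(iii)] $\Ub_k$ is independent of $\F_{k-1}$, and $\pr\bigl(\norm{\Ub_k^\top\vb}\ge\alpha_Q\sqrt{p/n}\,\norm{\vb}\bigr)\ge1-\beta_Q$ for all $\vb\in\R^n$.
\end{itemize}
\end{assumption}

Two conventions of~\cite{DW} are made explicit here. Smoothness along the segments is used in~\cite[Appendix~C]{DW}, and independence from the past is prescribed in~\cite[Algorithm~2]{DW} and used in~\cite[Lemma~5.1]{DW}. Define
\[
\mu:=\frac{L_g/2+(\gamma+2)\ef}{\kappa_{\min}},\qquad \xi:=\frac{\mu}{\alpha_Q}\sqrt{\frac np}.
\]

\subsection{Unsuccessful iterations}

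The first lemma is a mean-square version of~\cite[Theorem~3.3]{KLT}. It holds for every value of the stepsize.

\begin{lemma}\label{lemGradient}
Under Assumptions~\ref{assNoise} and~\ref{assSmooth}(i)--(ii), $\E\bigl[I_k\norm{\Ub_k^\top\gb_k}^2\mid\cG_k\bigr]\le\mu^2\dk^2$ for all $k$.
\end{lemma}

\begin{proof}
Let $\ub$ be the first poll direction that minimizes $\gb_k^\top\ub$, and put $e:=e_k(\ub)$. By~(ii), $\gb_k^\top\ub\le-\kappa_{\min}\norm{\Ub_k^\top\gb_k}$. If $I_k=1$, then $\ub$ was rejected, so~\eqref{errorDef} and~(i) give
\[
-(\gamma+e)\ef\dk^2\le f(\x_k+\dk\ub)-f(\x_k)\le-\kappa_{\min}\norm{\Ub_k^\top\gb_k}\,\dk+\tfrac12L_g\dk^2 .
\]
Thus $\kappa_{\min}I_k\norm{\Ub_k^\top\gb_k}\le\bigl(L_g/2+(\gamma+e)\ef\bigr)\dk$. The index of $\ub$ is $\cG_k$-measurable, so~\eqref{variance} gives $\E[e^2\mid\cG_k]\le4$, and hence $\E[e\mid\cG_k]\le2$. Squaring and taking conditional expectations completes the proof.
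\end{proof}

The second lemma uses only the stepsize update, in the manner of~\cite{Vi,GRVZ}.

\begin{lemma}\label{lemCount}
For every run of the algorithm and every $t\in\N$, \ $t\le\sum_{k<t}\bigl(\dk^2/\delta_0^2+2I_k\bigr)$.
\end{lemma}

\begin{proof}
Each $\dk/\delta_0$ is an integer power of $\tau$. Hence $\min\{\dk,\delta_0\}$ is multiplied by $\tau^{-1}$ at a successful iteration with $\dk<\delta_0$, is unchanged at the other successful iterations, and is multiplied by at least $\tau$ at an unsuccessful one. It starts at $\delta_0$ and never exceeds $\delta_0$, so at most $\sum_{k<t}I_k$ of the first $t$ iterations are successful with $\dk<\delta_0$. Every other successful iteration has $\dk^2/\delta_0^2\ge1$.
\end{proof}

\subsection{Expected complexity result}

The remaining constants in~\eqref{DWbound} are defined in~\cite{DW} by
\[
\tilde\beta:=\beta_f(1-\beta_Q),\qquad
\hat\xi:=\frac{L_g\sqrt{n/p}+(\gamma+2)\ef}{\kappa_{\min}\alpha_Q},
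\]
and it is assumed there that $\beta_Q<1-1/(2\beta_f)$, that is, $\tilde\beta>1/2$.

\begin{theorem}\label{thMain}
Under Assumptions~\ref{assNoise} and~\ref{assSmooth}, for every $\epsilon>0$,
\begin{equation}\label{mainBound}
\E[\Te]\le\frac{1}{1-2\beta_Q}\cdot\frac{4\phi_0}{7\varrho}\Bigl(\frac1{\delta_0^2}+\frac{2\xi^2}{\epsilon^2}\Bigr).
\end{equation}
In particular, if $\tilde\beta>1/2$, then~\eqref{DWbound} holds for all $\epsilon\in(0,1)$ with $\tilde\xi:=2\max\{\xi,1/\delta_0\}\ge\hat\xi$.
\end{theorem}

\begin{proof}
Let $M_k$ be the event $\norm{\Ub_k^\top\gb_k}<\alpha_Q\sqrt{p/n}\,\norm{\gb_k}$. Since $\gb_k$ is $\F_{k-1}$-measurable, Assumption~\ref{assSmooth}(iii) gives $\pr(M_k\mid\F_{k-1})\le\beta_Q$. Fix $N\in\N$ and let $t:=\min\{\Te,N\}$. For $k<t$ we have $\norm{\gb_k}>\epsilon$, and therefore
\[
I_k\le\mathbf{1}_{M_k}+\frac{n}{p\,\alpha_Q^2\epsilon^2}\,I_k\norm{\Ub_k^\top\gb_k}^2 .
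\]
Insert this into Lemma~\ref{lemCount} and take expectations. As $\{k<t\}\in\F_{k-1}$, we have $\E[\sum_{k<t}\mathbf{1}_{M_k}]\le\beta_Q\E[t]$. With Lemma~\ref{lemGradient}, this gives
\[
\E[t]\le\frac{S}{\delta_0^2}+2\beta_Q\E[t]+\frac{2\xi^2S}{\epsilon^2}.
\]
Solving for $\E[t]$, using~\eqref{sumBound}, and letting $N\to\infty$ proves~\eqref{mainBound}.

If $\tilde\beta>1/2$, then $0<2\tilde\beta-1\le1-2\beta_Q$, so $1/(1-2\beta_Q)\le2\tilde\beta/(2\tilde\beta-1)$. For $\epsilon<1$, the parenthesis in~\eqref{mainBound} is at most $\frac34\tilde\xi^2/\epsilon^2$. Since $2\cdot\frac47\cdot\frac34<1$ and $2\xi\ge\hat\xi$, the bound~\eqref{DWbound} follows.
\end{proof}

\begin{remark}
The constant $\tilde\xi$ is left unspecified in~\cite{DW}. The proof there gives $\tilde\xi=\epsilon/\delta_\epsilon$ for a threshold $\delta_\epsilon\le\delta_0$, so a value it yields for all $\epsilon<1$ is at least $1/\delta_0$. In addition, when an inequality is multiplied by $\sqrt{n/p}$ in~\cite[Appendix~C]{DW}, that factor is omitted from the term containing $(\gamma+2)\ef$. Once it is restored, that proof requires $\tilde\xi>\xi$. Our $\tilde\xi$ is therefore at most twice the one produced by the original argument. The bound~\eqref{mainBound} also remains valid when $\tilde\beta\le1/2$.
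\end{remark}

This completes the proof of~\cite[Theorem~5.2]{DW}. For the Haar matrices used by StoDARS and $p\ge3$, the two lemmas can be combined without the events $M_k$ or the horizon $N$, and the conclusion is stronger. Refinements from $O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ are known for deterministic methods~\cite{GST}.

\begin{proposition}\label{propHaar}
Let Assumptions~\ref{assNoise} and~\ref{assSmooth}(i)--(ii) hold. Let $\Ub_k$ consist of $p\ge3$ columns of a Haar-distributed orthogonal matrix independent of $\F_{k-1}$. Then
\[
\E[\Te]\le\frac{4\phi_0}{7\varrho}\Bigl(\frac1{\delta_0^2}+\frac{n-2}{p-2}\cdot\frac{2\mu^2}{\epsilon^2}\Bigr),
\]
and $\epsilon^2\Te\to0$ almost surely and in expectation as $\epsilon\to0$.
\end{proposition}

\begin{proof}
Given $\F_{k-1}$, on $\{\gb_k\ne\bm0\}$, the $\cG_k$-measurable ratio $\norm{\Ub_k^\top\gb_k}^2/\norm{\gb_k}^2$ has the $\mathrm{Beta}(\frac p2,\frac{n-p}2)$ distribution, or equals $1$ if $p=n$. Its reciprocal has mean $(n-2)/(p-2)$. Dividing the inequality of Lemma~\ref{lemGradient} by this ratio and summing gives
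\[
\E\Bigl[\sum_{k=0}^\infty I_k\norm{\gb_k}^2\Bigr]\le\frac{n-2}{p-2}\,\mu^2S .
\]
By Lemma~\ref{lemCount}, every run satisfies
\[
\epsilon^2\Te\le\frac{\epsilon^2}{\delta_0^2}\sum_{k=0}^\infty\dk^2+2\sum_{k=0}^\infty I_k\min\{\epsilon^2,\norm{\gb_k}^2\}.
\]
The bound follows by taking expectations and using~\eqref{sumBound}. Both limits follow by dominated convergence.
\end{proof}

\section{Clarke stationarity and second-order behavior}\label{secClarke}

We return to a general set $\cX$ and a locally Lipschitz $f$. A vector $\hat\ub$ is \emph{hypertangent} to $\cX$ at $\hat\x\in\cX$ if $\x+h\vb\in\cX$ for all $\x\in\cX$ near $\hat\x$, all $\vb$ near $\hat\ub$, and all small $h>0$. The Clarke--Jahn derivative $f^\circ(\hat\x;\hat\ub)$ is the upper limit of $(f(\x+h\hat\ub)-f(\x))/h$ as $\x\to\hat\x$ and $h\searrow0$ with $\x,\x+h\hat\ub\in\cX$. The next proof is that of~\cite{AD,RVZ}, with a convergent series in place of the tail bounds and the Borel--Cantelli lemma.

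\begin{theorem}\label{thClarke}
Under Assumption~\ref{assNoise}, the following holds with probability one. Whenever $\x_k\to\hat\x\in\cX$ and $\ub_k\to\hat\ub$ along an infinite set of unsuccessful iterations, where $\ub_k$ is a poll direction of iteration $k$ and $\hat\ub$ is hypertangent to $\cX$ at $\hat\x$, we have $f^\circ(\hat\x;\hat\ub)\ge0$.
\end{theorem}

\begin{proof}
Let $r_k:=\ef\dk\max_j(\gamma+e_k(\ub_{k,j}))$. By~\eqref{variance}, $\E[\sum_kr_k^2]\le m(\gamma+2)^2\ef^2S<\infty$. So almost surely $r_k\to0$ and $\dk\to0$. Fix such a run and a subsequence as in the statement, and let $\lambda$ be a Lipschitz constant of $f$ near $\hat\x$. For large $k$ in the subsequence, $\x_k+\dk\ub_k$ and $\x_k+\dk\hat\ub$ are feasible by hypertangency. Since $\ub_k$ was rejected,
\[
\frac{f(\x_k+\dk\hat\ub)-f(\x_k)}{\dk}\ge\frac{f(\x_k+\dk\ub_k)-f(\x_k)}{\dk}-\lambda\norm{\ub_k-\hat\ub}\ge-r_k-\lambda\norm{\ub_k-\hat\ub}.
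\]
The right-hand side tends to zero, and the upper limit of the left-hand side is at most $f^\circ(\hat\x;\hat\ub)$.
\end{proof}

The proof of~\cite[Theorem~6.1]{DW} works in the setting of~\cite[Proposition~3.3]{DW}, whose sampling convention differs from that of the complexity analysis. There the poll sets are read, with repetitions, from a list of independent Haar-based sets drawn in advance, and the convergent subsequence of unsuccessful iterations uses every entry of the list. Theorem~\ref{thClarke} applies under either convention. The first directions of the listed sets are independent and uniform on the unit sphere, so almost surely every unit vector is an accumulation point of them. Thus $f^\circ(\hat\x;\hat\ub)\ge0$ for every unit hypertangent $\hat\ub$, which is~\cite[Theorem~6.1]{DW} for those subsequences. We make no density claim for other subsequences.

\begin{remark}
The second-order statement~\cite[Theorem~7.2]{DW} is not reproved because it fails as stated. For smooth $f$ and $\cX=\R^n$, it asserts that the limit $\hat\x$ of such a subsequence satisfies $\ub^\top\nabla^2f(\hat\x)\ub\ge0$ whenever $\ub^\top\nabla f(\hat\x)=0$. Take $f(\x)=\ef\exp(-\norm{\x}^2)$, $\x_0=\bm0$, and exact estimates, so that its hypotheses hold. For every unit vector $\ub$ and every $\delta>0$,
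\[
f(\delta\ub)-f(\bm0)\ge-\ef\delta^2>-\gamma\ef\delta^2 .
\]
Every iteration is therefore unsuccessful and $\x_k=\bm0$ for all $k$, whereas $\nabla f(\bm0)=\bm0$ and $\nabla^2f(\bm0)$ is $-2\ef$ times the identity.
\end{remark}

\end{document}
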